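# Sharp Exponents for Median Partition Trees in Parallel MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The PART algorithm of Wang, Guo, Heller and Dunson combines $m$ subset posteriors by multiplying histograms built on a shared tree. Without a lower bound on the densities, its guarantee for median (KD) cuts is only logarithmic in the number of blocks $K$. We find the exact worst-case exponents for fixed-depth median trees with cyclic cuts, independent draws and one-stage aggregation. The densities are Lipschitz on $[0,1]^p$ and may vanish, and the integral of their product is bounded below. For one density, the uniform approximation error is $K^{-1/(p\kappa_p)}$ up to logarithms, where
$$\kappa_p=p+1-\Big(1+\tfrac12+\dots+\tfrac1{p-1}\Big).$$
Accuracy $\varepsilon$ thus costs roughly $\varepsilon^{-p^2}$ blocks, against $\varepsilon^{-p}$ for a regular grid. The lower bound persists, up to a factor $K^{o(1)}$, for random cut coordinates and ensembles of any size. Multiplying enough densities removes the loss: up to logarithms, the aggregated posterior attains the minimax uniform rate if and only if $m\ge\kappa_p$. In total variation the threshold is $m\ge2$. Finally, we construct two weakly overlapping densities for which the number of draws a median tree needs is at least a power, of order $\log p$, of the number a grid needs.

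## 1 Introduction

Embarrassingly parallel MCMC samples each subset posterior on its own machine and then reconstructs their product from the draws. The PART algorithm [1] does so with histograms on a common partition, which makes multiplication and resampling cheap. Its faster version, PART-KD, cuts every block at the median of the pooled draws, as in a KD-tree [2]. The partition adapts to the density without a bandwidth, but its accuracy is poorly understood. For a Lipschitz density that may vanish, the approximation term in Theorem 2 of [1] is at best of order $\log\log K/\log K$. The aggregation bounds in [1] inherit this rate.

Related work falls into three groups. The first concerns consistency of data-dependent histograms [3] and confidence intervals for the masses of KD-tree blocks [4]. The second controls a *typical* block. Average edge lengths are a classical tool for median trees [5, 6], and Bazzani and Dasgupta [7] show that the block containing a fresh draw has expected diameter $O(K^{-1/p})$ under any density on the cube. The third gives negative results. Dasgupta and Freund [8] construct data on which a KD-tree needs $p$ levels to halve the diameter. Bettinger, Portier and Saumard [9] show that elongated blocks spoil pointwise regression rates. To our knowledge, it was not known how long the *worst* block of a median tree can remain under a Lipschitz density.

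This article answers that question with matching upper and lower bounds. A median tree can spend most of its cuts shrinking edges that are already short, while a visible feature of the density stays unresolved. The largest possible delay is produced by $p-1$ nested funnels. The resulting bounds give sharp exponents for the aggregated posterior, which converges faster in the worst case than a single density estimate does. Section 2 defines the estimator, Section 3 states the rates, and Section 4 gives the example with small overlap. All proofs are in the supplementary materials.

## 2 Method

Let $f_1,\dots,f_m$ be $C^1$ densities on $\Omega=[0,1]^p$ with partial derivatives bounded by $L$ in absolute value. The full posterior and the pooled density are
$$f_I=\frac1Z\prod_{i=1}^m f_i,\qquad Z=\int\prod_{i=1}^m f_i,\qquad f=\frac1m\sum_{i=1}^m f_i .$$
Fix $z\in(0,1]$ and let $\mathcal F$ be the class of such tuples with $Z\ge z$. We assume $L\ge L_p$, where $L_p\ge1$ depends only on $p$ and is large enough for the constructions below. We observe $N$ draws from each $f_i$, all independent.

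Throughout, $p,m,L,z$ are fixed, and constants may depend on them. Logarithms are to base 2. We write $H_k=\sum_{j=1}^k1/j$, with $H_0=0$, and $\kappa_p=p+1-H_{p-1}$.

### 2.1 Space partitioning

A block holding $\nu$ pooled draws is cut at their $\lceil\nu/2\rceil$-th smallest value in the chosen coordinate. The draw at the cut goes to the lower block. The tree has depth $d$ and $K=2^d$ leaves. Coordinates are chosen either in *cyclic order*, as in the proofs of [1], or in *random order*, uniformly and independently at each node, as in their algorithm. We call $K$ *admissible* if $K_0\le K\le c_0N/\log N$, for a large constant $K_0$ and a small constant $c_0$.

### 2.2 Density aggregation

Let $\hat f_i$ be the histogram of subset $i$ on the leaves. The estimate $\hat f_I$ is the normalized product $\prod_i\hat f_i$, or the uniform density if that product is zero. An *ensemble* averages $\hat f_I$ over random-order trees grown on the same draws. For one cyclic tree, define
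$$\mathcal R_q(K,N)=\sup_{\mathcal F}\ \mathbb E\min\{1,\|\hat f_I-f_I\|_q\},\qquad q\in\{1,\infty\}.$$
As in the KD-tree theory of [1], we omit early stopping thresholds and local Gaussian smoothing.

## 3 Theory

### 3.1 Space partitioning

Our main tool is deterministic. Let $P$ be the measure with density $f$, and let $R\ge1$. An *$R$-branch* is a sequence of blocks $\Omega=A_0\supset\dots\supset A_d$, each obtained from the last by one axis-parallel cut, such that:

1. $P(A_n)=\frac12(1+\xi_n)P(A_{n-1})$, with $\sum_n|\xi_n|\le\frac14$;
2. for every $n$, the number of the first $n$ cuts made in each coordinate is within $R$ of $n/p$.

With high probability, every branch of an admissible cyclic tree is a $1$-branch. In random order, the branch through a fixed point is a $d^{2/3}$-branch with high probability.

**Theorem 1.** *Let $d\ge2$, $K=2^d$ and $E=R+\log d$.*

*(a) For any $R$-branch, let $h$ be the longest edge of $A_d$ and $M=\sup_{A_d}f$. Then*
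$$M^{\kappa_p-1}\min\{M,h\}\le 2^{CE}K^{-1/p}.$$

*(b) Let $d$ be large, $R\le d^{2/3}$, and $y=(\frac1{p+1},0,\dots,0)$. There is a $C^\infty$ density $f$, with partial derivatives bounded by $L_p$, such that*
$$f(0)\ge2^{-CE}K^{-1/(p\kappa_p)},\qquad f(y)=0,\qquad f\le f(0)\ \text{ on }\{x_1\le y_1\},$$
*and every $R$-branch with $0\in A_d$ also has $y\in A_d$.*

The oscillation of $f$ on $A_d$ is at most $C\min\{M,h\}$. Part (a) bounds it by $2^{CE}K^{-1/(p\kappa_p)}$, and part (b) attains this exponent. For cyclic cuts, $2^{CE}$ is polylogarithmic in $K$. The first values of $\kappa_p$ are $2,\,2,\,5/2,\,19/6$, and $\kappa_p\sim p$.

### 3.2 Posterior aggregation

Part (a) shows that a long block must have low density. Each further factor in the product therefore damps the error on that block, and $\kappa_p$ factors compensate for its length.

**Theorem 2 (Uniform error).** *Let $\alpha=\min\{1,m/\kappa_p\}/p$. For cyclic order and admissible $K$,*
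$$c\Big[(\log K)^{-C}K^{-\alpha}+\sqrt{K/N}\Big]\le\mathcal R_\infty(K,N)\le C\Big[(\log K)^{C}K^{-\alpha}+\sqrt{K\log N/N}\Big].$$

**Theorem 3 (Total variation).** *Let $s=\min\{1,m/2\}$. For cyclic order and admissible $K$,*
$$c\Big[K^{-s/p}+\sqrt{K/N}\Big]\le\mathcal R_1(K,N)\le C\Big[K^{-s/p}+\sqrt{K\log N/N}\Big].$$

Up to logarithmic factors, the best admissible $K$ thus gives
$$\mathcal R_\infty\approx N^{-1/(2+p\max\{1,\,\kappa_p/m\})},\qquad \mathcal R_1\approx N^{-1/(2+p\max\{1,\,2/m\})}.$$
Taking $f_2=\dots=f_m\equiv1$ reduces aggregation to ordinary density estimation. Hence no estimator has worst-case error of smaller order than $N^{-1/(p+2)}$ in either norm (see, e.g., [10]). The cyclic tree attains this exponent uniformly exactly when $m\ge\kappa_p$, and in total variation exactly when $m\ge2$.

Randomization and averaging do not remove the obstruction.

**Theorem 4 (Random trees and ensembles).** *Use random order, and let $K\to\infty$ through admissible values.*

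*(a) There are tuples in $\mathcal F$, depending on $K$, for which an ensemble of any size has uniform error at least $K^{-m/(p\kappa_p)-o(1)}$ with probability tending to one.*

*(b) If $m=1$, the error of one tree at any fixed point is at most $K^{-1/(p\kappa_p)+o(1)}+C\sqrt{K\log N/N}$ with probability tending to one, uniformly over $\mathcal F$.*

## 4 An Example with Small Overlap

Theorem 3 assumes $Z\ge z$. When $Z$ is small, the full posterior can lie where the pooled draws are rare. The median rule then loses to a fixed bandwidth in total variation too.

**Theorem 5.** *Let $p\ge2$ and $m=2$. For each large integer $1/\eta$ there are $C^\infty$ densities $f_1,f_2$, with partial derivatives bounded by $L_p$, such that the following holds as $\eta\to0$ and $N\to\infty$.*

*(a) If $N\eta^{p+1}\to\infty$, the normalized product of histograms on a suitable regular grid has $L^1$ error tending to $0$ in probability.*

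*(b) If $N\le\eta^{-b}$ for a fixed $b<pH_p+1$, then one median tree, with either order and any admissible $K$, has $\|\hat f_I-f_I\|_1\to2$ in probability.*

The ratio of the two exponents is $(pH_p+1)/(p+1)$. It equals $4/3$ in the plane and grows like $\ln p$.

## 5 Conclusion

For cyclic cuts, the logarithmic guarantee for PART-KD improves to a polynomial one, and the exponents in Theorems 2 and 3 cannot be improved further. These are worst-case results, and the hard densities change with $K$. The exact logarithmic factors, matching upper bounds for ensembles, and the rates in $L^q$ for $1<q<\infty$ are not determined here.

# Supplementary Materials

All our densities are bounded by $1+pL$. Each cut on an $R$-branch leaves at least a third of the mass on either side, and $P(A_n)\asymp2^{-n}$. A bar denotes the average of a function over a block, and $h_j(n)$ is the length of the $j$-th edge of $A_n$.

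For the constructions, put $c_j=j/(p+1)$ for $1\le j\le p+1$. Fix a nonzero smooth $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For an interval $J=(a,b)$, let $\phi_J(t)=\phi((t-a)/(b-a))$.

## Appendix A: Proof of Theorem 1(a)

Call a coordinate *thin* in a block if its edge is shorter than $\bar f/(12Ld)$. The first lemma is a variant of Proposition 1 of [1], with the hypothesis placed on the child block.

**Lemma 1.** *If the $n$-th cut is in coordinate $j$, and $j$ is thin in $A_n$, then*
$$\log\big(h_j(n-1)/h_j(n)\big)=1+O(|\xi_n|+1/d).$$

*Proof.* Let $h,\bar f$ be the edge and the average before the cut, and $h',\bar f'$ their values after it. The average of $f$ over the section $A_{n-1}\cap\{x_j=t\}$ is nonnegative and $L$-Lipschitz in $t$. It takes the value $\bar f'$ somewhere, so
$$3\bar f'h'\ge\bar fh\ge\tfrac12\bar f'\min\{h,\bar f'/(2L)\}.$$
Since $6h'<\bar f'/(2Ld)$, the minimum equals $h$, and $h<\bar f'/(2Ld)$. Thus $|\bar f-\bar f'|\le Lh\le\bar f'/(2d)$. The claim follows from $h'/h=\frac12(1+\xi_n)\bar f/\bar f'$. ∎

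Let $\bar f_n$ be the average over $A_n$. Treat blocks as closed, and choose $x^*\in A_d$ with $f(x^*)=M$. The block $A_n$ contains a box through $x^*$ with edges $\min\{h_i(n),M/(2pL)\}$, on which $f\ge M/2$. Hence
$$\bar f_n\ge\frac M2\prod_{i=1}^p\min\Big\{1,\frac{M}{2pL\,h_i(n)}\Big\}.\tag{1}$$

**Lemma 2.** *Every $R$-branch satisfies $\bar f_d\,h\le2^{O(E)}K^{-1/p}M^{2-\kappa_p}$.*

*Proof.* Put $\ell_j(n)=-\log h_j(n)\ge0$, $a(n)=-\log\bar f_n$ and $\beta=\max\{0,-\log M\}$. The mass of $A_n$ and inequality (1) give
$$a(n)+\sum_i\ell_i(n)=n+O(1),\tag{2}$$
$$a(n)\le\beta+\sum_i(\beta-\ell_i(n))_++O(1).\tag{3}$$

Let $n_j$ be the last time $n\le d$ at which coordinate $j$ is not thin. It exists because no coordinate is thin at time $0$. Put $u_j=\ell_j(n_j)$, so that
$$u_j\le a(n_j)+O(E).\tag{4}$$
Relabel the coordinates so that $n_1\ge\dots\ge n_p$, ordering ties by nondecreasing $u_j$. In any block, a thin edge is shorter than an edge that is not thin. Therefore
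$$\ell_i(n_j)\ge u_j\qquad(i\ge j).\tag{5}$$
Define the *lead* of coordinate $j$ as $s_j=u_j-n_j/p$. Summing Lemma 1 over the cuts after $n_j$ gives
$$\ell_j(n)=n/p+s_j+O(E)\qquad(n_j\le n\le d).\tag{6}$$

We first show that
$$u_j\le j\beta+O(E).\tag{7}$$
This is immediate if $u_j<\beta$. Otherwise, by (5), the terms $i\ge j$ in (3) vanish at time $n_j$. Then $a(n_j)\le j\beta+O(1)$, and (4) gives (7).

Next we bound the total lead. Let $S_j=\sum_{i\ge j}s_i$, with $S_{p+1}=0$. Apply (2) at time $n_j$, using (4) for $a$, (6) for $i>j$, and $\ell_i\ge0$ for $i<j$. This gives
$$j\,n_j/p\ge2u_j+S_{j+1}-O(E).$$
Consequently
$$S_j=S_{j+1}+u_j-\frac{n_j}p\le\frac{j-1}jS_{j+1}+\frac{j-2}ju_j+O(E).$$
For $j\ge2$, insert (7) and divide by $j-1$:
$$\frac{S_j}{j-1}\le\frac{S_{j+1}}j+\frac{j-2}{j-1}\,\beta+O(E).$$
Summing over $j=2,\dots,p$ yields
$$S_2\le(p-1-H_{p-1})\beta+O(E)=(\kappa_p-2)\beta+O(E).$$

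At time $d$, (2) and (6) now give
$$a(d)+\ell_1(d)=d/p-S_2+O(E)\ge d/p-(\kappa_p-2)\beta-O(E).$$
By (5) and (6) at time $n_1$, every $s_i\ge s_1-O(E)$. So the same lower bound holds with any $\ell_i(d)$ in place of $\ell_1(d)$. Since $2^{-\beta}\asymp M$, the lemma follows. ∎

**Proof of Theorem 1(a).** If $h\le M/(2pL)$, then $\bar f_d\ge M/2$ by (1), and Lemma 2 gives the result.

Otherwise, extend the branch by exact median cuts in cyclic order, always keeping $x^*$. Every extension is an $(R+1)$-branch with the same $M$. By (1) its averages stay bounded away from zero, so by Lemma 2 its longest edge tends to zero.

Let $d'\ge d$ be the last time at which the longest edge, $h'$, exceeds $M/(2pL)$. A cut changes only one edge, so no other edge exceeds this value at time $d'$. Hence (1) gives $\bar f_{d'}h'\ge M^2/(4pL)$. Lemma 2 at depth $d'$ then yields
$$M^{\kappa_p}\le2^{O(R)}(d')^{O(1)}2^{-d'/p}\le2^{O(E)}2^{-d/p}.\qquad∎$$

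## Appendix B: Proof of Theorem 1(b)

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
$$\beta=\frac d{p\kappa_p}+C_1E,\qquad\eta=2^{-\beta},\qquad g_1(x_1)=\eta\,\chi(x_1/\eta).$$
The large constant $C_1$ is chosen at the end. Implied constants do not depend on it once $d$ is large.

If $p=1$, take $f\propto g_1+\phi_{(1/2,1)}$. Then $P([0,1/2])=O(\eta^2)<P(A_d)$, which proves the claim. From now on $p\ge2$.

**Construction.** For $2\le j\le p$ and $r\ge1$, define
$$J_{j,r}=\Big(c_j+\frac{c_1}{r+1},\,c_j+\frac{c_1}r\Big),\qquad\psi_{j,r}=2^{-r}\,\phi_{(2^{-r-1},2^{-r})}(x_j)\prod_{i<j}\phi_{J_{j,r}}(x_i).$$
For fixed $j$ these bumps have disjoint supports, which move downward in all $j$ coordinates as $r$ grows. Their partial derivatives are uniformly bounded, and $\int\psi_{j,r}\asymp4^{-r}r^{-2(j-1)}$.

Define the $j$-th *funnel* $\Psi_j$ and the function $g_j$ on $[0,1]^j$ by
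$$\Psi_j=\sum_{r=r_j}^d\psi_{j,r},\qquad g_j=g_{j-1}(x_1,\dots,x_{j-1})\,\chi(x_j/\eta)+\Psi_j,$$
and write $\mu_j=\int g_j$.

To choose $r_j$, let $w=\lceil2pR\rceil+1$ and $\Lambda=12\cdot3^w$. Any $w$ consecutive cuts of an $R$-branch use every coordinate. Set $r_p=1$. For $2\le j<p$, let $r_j$ be the largest $r$ with $\int\psi_{j,r}\ge\Lambda\eta\mu_{j-1}$.

Successive bump masses decrease by a factor between $4$ and a constant. Since $\mu_1\asymp\eta^2$ and $E=o(d)$, induction gives
$$\mu_j=2^{O(E)}\eta^{j+1}\quad(1\le j<p),\qquad\mu_p\asymp1,\tag{8}$$
together with $r_j=(j+1)\beta/2+O(E)\in[\beta,d]$ for $2\le j<p$. For every $2\le j\le p$ we also have
$$\mu_j\ge\Lambda\eta\mu_{j-1},\qquad\mu_{j-1}\ge2^{-d}.\tag{9}$$

Each $g_j$ is supported in $[0,c_{j+1}]^j$, and its two summands have disjoint supports. As $r_j\ge\beta$, we have $g_j\le\eta$ for $j<p$. Multiplication by $\chi(x_{j+1}/\eta)$ therefore keeps the derivatives bounded. Thus $f=g_p/\mu_p$ is a smooth density with a derivative bound depending only on $p$.

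On $\{x_1\le c_2\}$ we have $f=\mu_p^{-1}\eta\prod_i\chi(x_i/\eta)$. This gives the three displayed properties in the theorem.

**Passing through the funnels.** Take an $R$-branch through the origin, so that $A_n=\prod_i[0,h_i(n)]$. Suppose for a contradiction that $y\notin A_d$. For $2\le j\le p$, let $\tau_j$ be the first time at which $\min_{i<j}h_i(n)\le c_j$, and put $\tau_{p+1}=0$. Then
$$0=\tau_{p+1}\le\tau_p\le\dots\le\tau_2\le d,$$
and $\Psi_j$ vanishes on $A_n$ from time $\tau_j$ on.

Let $G_j(n)$ be the integral of $g_j$ over the product of the first $j$ edges of $A_n$. For $n\ge\tau_{j+1}$ we have $g_p=g_j\prod_{k>j}\chi(x_k/\eta)$ on $A_n$. So each later cut in a coordinate $i\le j$ multiplies $G_j$ by $\frac12(1+\xi_n)$, and the other cuts leave $G_j$ unchanged. Moreover,
$$G_j(\tau_{j+1})\ge\mu_j/3.\tag{10}$$
This is clear for $j=p$. For $j<p$, the first $j$ edges cover the support of $g_j$ just before time $\tau_{j+1}$, and $g_p\ge g_j\prod_{k>j}\chi(x_k/\eta)$ everywhere. The cut at that time keeps at least a third of the mass and does not change the edges $k>j$. This proves (10).

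**Lemma 3.** *For $2\le j\le p$, we have $G_j(\tau_j)\le2^{O(E)}\mu_{j-1}^2$.*

*Proof.* Let $U(n)$ be the part of $G_j(n)$ contributed by $g_{j-1}\chi(x_j/\eta)$. Let $n^*$ be the first time $n\ge\tau_{j+1}$ with $U(n)\ge G_j(n)/4$. Then $n^*\le\tau_j$, so it suffices to bound $G_j(n^*)$. With $t=h_j(n^*)$,
$$G_j(n^*)\le4\mu_{j-1}\min\{\eta,t\}.\tag{11}$$

By (9), this is at most $3^{-w-1}\mu_j$. One cut reduces $G_j$ by a factor of at most $3$, so (10) implies $n^*\ge\tau_{j+1}+w$. The last cut in coordinate $j$ up to time $n^*$ therefore occurs at some time $n\in(n^*-w,n^*]$, and $h_j(n)=t$.

That cut removes at least $G_j(n-1)/3$, which exceeds $U(n-1)$. So it removes some mass of a bump $\psi_{j,r}$ in the funnel. It follows that $t<2^{-r}$, and that $h_i(n)\ge\inf J_{j,r}$ for all $i<j$.

Put $r'=\lceil\log(1/t)\rceil>r$. If $r'>d$, then $t\le2^{-d}\le\mu_{j-1}$. If $r'\le d$, the first $j$ edges of $A_n$ cover the whole support of $\psi_{j,r'}$, so
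$$c\,t^2d^{-2p}\le G_j(n)\le3^wG_j(n^*)\le4\cdot3^w\mu_{j-1}t.$$
In both cases $t\le2^{O(E)}\mu_{j-1}$, and (11) completes the proof. ∎

**Proof of Theorem 1(b).** During $(\tau_{j+1},\tau_j]$ there are $\frac jp(\tau_j-\tau_{j+1})+O(R)$ cuts in the first $j$ coordinates. By (10) and Lemma 3,
$$\frac jp(\tau_j-\tau_{j+1})\ge\log\frac{\mu_j}{\mu_{j-1}^2}-O(E).$$
By (8), the logarithm is $(j-1)\beta+O(E)$ for $j<p$, and $2p\beta+O(E)$ for $j=p$. Dividing by $j$ and summing,
$$\frac dp\ge\frac{\tau_2}p\ge\Big(2+\sum_{j=2}^{p-1}\frac{j-1}j\Big)\beta-O(E)=\kappa_p\beta-O(E).$$
This contradicts the definition of $\beta$ when $C_1$ is large. ∎

## Appendix C: Proofs of Theorems 2, 3 and 4

Let $P_i$ and $\hat P_i$ be the true and empirical measures of subset $i$, and put $\epsilon=\sqrt{K\log N/N}$. As in [7], the errors of the empirical medians form a geometric series along a branch.

**Lemma 4.** *For admissible $K$ there is an event $\mathcal G$, determined by the draws and of probability at least $1-N^{-2}$, on which the following holds for every choice of cut coordinates. Every branch satisfies condition 1 of Section 3.1, and $|\hat f_i-\bar f_i|\le C\epsilon\bar f$ on every leaf.*

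*Proof.* Boxes have VC dimension $2p$. By the relative Vapnik–Chervonenkis inequalities [11, Theorem 5.1], with probability at least $1-N^{-2}$,
$$|\hat P_i(A)-P_i(A)|\le C\sqrt{\max\{P_i(A),\hat P_i(A)\}\log N/N}$$
for all $i$ and all boxes $A$. Call this event $\mathcal G$.

A block at depth $n$ has pooled empirical mass $2^{-n}+O(1/N)$. Averaging over $i$ gives
$$P(A)=2^{-n}\big(1+O(\sqrt{2^n\log N/N})\big).$$
Hence $\sum_n|\xi_n|\le C\epsilon\le1/4$ when $c_0$ is small. On a leaf, the same inequalities give $|\hat P_i(A)-P_i(A)|\le C\epsilon P(A)$. ∎

Condition 2 holds with $R=1$ in cyclic order. In random order, the coordinates along the branch through a fixed point are independent and uniform. By Hoeffding's inequality, condition 2 then fails with probability at most
$$2pd\exp(-2R^2/d).\tag{12}$$

Both upper bounds use the following reduction. Let $\Delta=\|\prod\hat f_i-\prod f_i\|_q$. The two normalizing constants differ by at most $\Delta$, and $Z\ge z$. Treating $\Delta\le z/2$ and $\Delta>z/2$ separately, we obtain on $\mathcal G$
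$$\min\{1,\|\hat f_I-f_I\|_q\}\le C\Delta\le C\Big\|\prod_i\bar f_i-\prod_if_i\Big\|_q+C\epsilon.\tag{13}$$
The complement of $\mathcal G$ adds at most $N^{-2}$ to the risk.

**Proof of Theorem 3.** *Upper bound.* On a leaf $A$ with longest edge $h$,
$$\int_A\Big|\prod\bar f_i-\prod f_i\Big|\le C\,(P(A)h)^s|A|^{1-s}.\tag{14}$$
For $m=1$ this holds because the left side is at most $\min\{2P(A),Ch|A|\}$. For $m\ge2$, telescope the difference. Each term has a factor $|\bar f_i-f_i|\le Ch$, another factor with integral at most $mP(A)$, and bounded remaining factors.

Now consider the sum of $(2^{-n}h_j(A))^s|A|^{1-s}$ over the blocks at depth $n$. For $s=1$ this is the average edge length used in [5, 7]. A cut at relative position $t$ multiplies a block's contribution by $2^{-s}$ if it is in coordinate $j$. Otherwise it multiplies it by $2^{-s}(t^{1-s}+(1-t)^{1-s})\le1$. At depth $d$ the sum is therefore $O(K^{-s/p})$. Summing over $j$ and using (13) and (14) proves the upper bound.

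*Lower bound, approximation term.* Take $f_i(x)=g(x_1)$ for all $i$. On $\mathcal G$, the first edge $J$ of each leaf satisfies $\int_Jg\asymp K^{-1/p}$.

For $m\ge2$, let $g(t)=\frac12+t$. The slope of $f_I$ is bounded below, so any constant has $L^1$ error at least $c|A|K^{-1/p}$ on the leaf $A$. Sum over the leaves.

For $m=1$, let $g(t)=\eta\sin^2(\pi t/\eta)$ on $[0,\frac12]$, completed to a density by a multiple of $\phi_{(1/2,1)}$. Choose $\eta\asymp K^{-1/(2p)}$ with $1/(2\eta)$ an integer, and small enough that each leaf edge $J\subset[0,\frac12]$ has length at least $2\eta$. On such a leaf, any constant has error at least $c\eta|A|$. These leaves cover $\{x_1\le\frac14\}$, because $\int_{1/4}^{1/2}g\asymp\eta\gg K^{-1/p}$. The total error is thus at least $c\eta$.

*Lower bound, sampling term.* Take all $f_i\equiv1$. Condition on the cuts in the first $d-1$ levels, on which draws define them, and on the block containing each draw. A block at depth $d-1$ holds $\nu\asymp N/K$ draws. In the coordinate about to be cut they are independent and uniform, apart from at most one at the upper endpoint.

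Condition also on their ranks in that coordinate. This fixes the subset counts in both children. The relative cut position $t$ is a middle order statistic of $\nu$ or $\nu-1$ uniform variables, so its density is at most $C\sqrt\nu$.

When the counts are positive, the log ratio of the values of $\hat f_I$ on the two children is $m\log((1-t)/t)$ plus a constant. Its absolute value therefore exceeds $c/\sqrt\nu$ with conditional probability at least $3/4$. On $\mathcal G$, the counts are positive and both children have volume of order $1/K$. So with probability at least $1/2$ the pair contributes at least $c/(K\sqrt\nu)$ to the error. Summing over the $K/2$ pairs gives $\mathcal R_1\ge c\sqrt{K/N}$. ∎

**Proof of Theorem 2.** On a leaf, put $\omega=\min\{M,h\}$. Since $0\le f_i\le mM$ there, we have $|\bar f_i-f_i|\le C\omega$, and hence
$$\Big|\prod\bar f_i-\prod f_i\Big|\le CM^{m-1}\omega\le C\,(M^{\kappa_p-1}\omega)^{\min\{1,m/\kappa_p\}}.$$
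The last step uses $M\le C$ when $m\ge\kappa_p$, and $\omega\le M$ when $m<\kappa_p$. Theorem 1(a) with $R=1$, together with (13), gives the upper bound.

For the lower bound, let every $f_i$ be the density $f$ of Theorem 1(b) with $R=1$. By Jensen's inequality and boundedness, $1\le Z\le C$. On $\mathcal G$ we have $\hat f_I(0)=\hat f_I(y)$, so the error is at least
$$f(0)^m/(2Z)\ge c(\log K)^{-C}K^{-m/(p\kappa_p)}.$$
Theorem 3 also gives $\mathcal R_\infty\ge\mathcal R_1\ge c(K^{-1/p}+\sqrt{K/N})$. These two bounds imply the claim. ∎

**Proof of Theorem 4.** Take $R=d^{2/3}$. Then $2^{CE}=K^{o(1)}$, and (12) tends to zero. Part (b) follows from Theorem 1(a) and Lemma 4.

For (a), let every $f_i$ be the density $f$ of Theorem 1(b). On $\mathcal G$, every tree has $\bar f/2\le\hat f_i\le2\bar f$. By Jensen's inequality its normalizing constant is at least $2^{-m}$. If a tree separates $0$ from $y$, its leaf at $0$ lies in $\{x_1\le y_1\}$, and so $\hat f_I(0)\le4^mf(0)^m$.

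Let $\rho$ be the fraction of trees whose branch through $0$ violates condition 2. By (12), $\mathbb E\rho\to0$ for any ensemble size. On $\mathcal G$, only these trees can separate $0$ from $y$. The ensemble's value at $0$ therefore exceeds its value at $y$ by at most $4^m\rho f(0)^m$. The true difference is $f(0)^m/Z$. With probability tending to one, the error at one of the two points is at least $f(0)^m/(4Z)$. ∎

## Appendix D: Proof of Theorem 5

**Construction.** Let $g_0=\eta$, and for $1\le j<p$ let
$$g_j=g_{j-1}\,\phi(x_j/\eta)+\eta\prod_{i\le j}\phi_{(c_j,c_{j+1})}(x_i).$$
Then $g_j\le\eta$ and $\mu_j=\int g_j\asymp\eta$, where $\mu_0=\eta$. Put
$$u=\eta\prod_{i=1}^p\phi(x_i/\eta),\qquad v=g_{p-1}\,\phi(x_p/\eta)-u\ge0,$$
$$f_1=u+2v+b_1,\qquad f_2=u+b_2.$$
Here $b_1,b_2$ are multiples of two fixed smooth bumps with disjoint compact supports in $(c_p,1)^p$, scaled so that $f_1$ and $f_2$ have mass one. All partial derivatives are bounded in terms of $p$.

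The supports of $u,v,b_1,b_2$ are at least a constant distance apart. Hence $f_I\propto u^2$, which is supported in $Q=[0,\eta]^p$. The pooled density is
$$g_p=g_{p-1}\,\phi(x_p/\eta)+(b_1+b_2)/2,\qquad\mu_p=1.$$

**Proof of (a).** Use mesh $\eta/k$, where the integer $k\to\infty$ satisfies $k^p=o(N\eta^{p+1})$. No cell outside $Q$ receives draws from both subsets. On $Q$ both densities equal $u$, and the squared bias and variance of a histogram give
$$\mathbb E\|\hat f_i-u\|_{L^2(Q)}^2\le C\eta^p\Big(\frac{\eta^2}{k^2}+\frac{\eta k^p}{N\eta^p}\Big)=o(\eta^{p+2}).$$
Since $\int u^2\asymp\eta^{p+2}$, the Cauchy–Schwarz inequality gives $\|\hat f_1\hat f_2-u^2\|_1=o_P(\int u^2)$. Normalizing proves (a). ∎

**Proof of (b).** Put $\beta=\log(1/\eta)$ and $R=\beta^{2/3}$. Admissibility gives $d\le b\beta$. Consider an $R$-branch through $(0,x')$, where $x'\in[0,\eta]^{p-1}$. We claim that its last block contains $[0,c_1]\times\{x'\}$.

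Suppose not. Let $\sigma_0\le d$ be the first time coordinate 1 is cut at a position at most $c_1$. For $1\le j<p$, let $\sigma_j$ be the first time some coordinate $i\le j$ is cut at a position at most $c_{j+1}$. Put $\sigma_p=0$, so that $\sigma_p\le\dots\le\sigma_0$. Define $G_j(n)$ as in Appendix B.

Fix $1\le j<p$. Before time $\sigma_j$, the first $j$ edges cover the support of $g_j$. For $i\le j$, we have $g_p=g_j\prod_{k>j}\phi(x_k/\eta)$ on the slab $\{x_i\le\eta\}$. This slab carries a fraction $O(\eta)$ of the mass of $g_j$, and hence of the block. The cut at time $\sigma_j$ thus lies above $\eta$, and the branch keeps the lower part.

From then on, $g_p=g_j\prod_{k>j}\phi(x_k/\eta)$ on the whole block. As in (10), $G_j(\sigma_j)\ge\mu_j/3$. Both statements also hold for $j=p$.

At time $\sigma_{j-1}$ the second summand of $g_j$ has been cut away, so $G_j(\sigma_{j-1})\le\eta\mu_{j-1}=O(\eta^2)$. Counting the cuts in the first $j$ coordinates gives
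$$\frac jp(\sigma_{j-1}-\sigma_j)\ge\log(\mu_j/\eta^2)-O(R).$$
The logarithm is $\beta+O(1)$ for $j<p$, and $2\beta$ for $j=p$. Summing,
$$d\ge\sigma_0\ge p\Big(H_{p-1}+\frac2p\Big)\beta-O(R)=(pH_p+1)\beta-o(\beta).$$
This contradicts $d\le b\beta$ and proves the claim.

Let $W$ be the set of $x'\in[0,\eta]^{p-1}$ for which $[0,c_1]\times\{x'\}$ lies in one leaf, and let $B=[0,\eta]\times W$. By the claim, Lemma 4 and (12), each $x'$ belongs to $W$ with probability $1-o(1)$, uniformly in $x'$. Fubini's theorem gives $\int_Bf_I\to1$ in probability.

On the other hand, $\hat f_I$ is a density that is constant on each of these segments, so $\int_B\hat f_I\le\eta/c_1$. Therefore
$$\|\hat f_I-f_I\|_1\ge2\int_B(f_I-\hat f_I)\to2$$
in probability. ∎
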